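# THE RANK PHASE DIAGRAM OF DEEP HYBRID STATE SPACE–ATTENTION STACKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid language models interleave softmax attention, which concentrates tokens on few directions, with recurrent mixers, which appear to spread them out. Which effect wins in a deep stack? We answer this question for wide pre-norm networks at random initialization. A recurrent layer with a linear query, including State Space Duality (SSD) and gated delta-rule layers, never lowers the stable rank of the token representations. For hybrids, the outcome is governed by one ratio $g$ of attention variance to non-attention variance. Under bounded memory and an explicit condition on the output gate, the stable rank at infinite depth and context length $\ell$ is $\Theta(\ell)$ for $g<1/4$ and $\ell^{2(1-\sqrt g)+o(1)}$ for $1/4\le g<1$. For $g>1$ it is bounded, whatever the gate. We also determine the joint dependence on depth and length. For ungated SSD layers, forgetting is essential: with it, a positive fraction of softmax layers preserves linear rank, and without it, every positive fraction prevents the rank from diverging.

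## 1 INTRODUCTION

Many recent language models combine a few softmax attention layers with a larger number of linear-time recurrent layers. The ratio between the two is usually chosen by experiment, to balance cost against recall. But the two kinds of layer also act differently on the geometry of a sequence. How many token directions survive when they are composed?

Anonymous (2027) studies this difference for one mixing matrix. Under random models for the queries and keys, the SSD matrix $\mathbf L\odot\mathbf Q\mathbf K^\top$ has nearly linear stable rank when its mask has bounded memory, whereas a softmax matrix with a strong sink has stable rank close to one. That paper calls the two behaviors *diffusion* and *compression*. It leaves open signal propagation through hybrid stacks, and the extension to gated delta rules.

We address both questions at the level of the token representations. In a stack, the queries and keys cannot be assigned a convenient law, because they are computed from the output of all earlier layers. We therefore follow the full $\ell\times\ell$ token correlation matrix through the network. The softmax is not replaced by a uniform average, and the recurrent transitions may depend on the input.

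The result has three phases. Suppose for illustration that all branches have the same variance, that there are no MLP layers, and that the output gate is centered. With more than four recurrent layers per attention layer, the stable rank stays proportional to $\ell$ at infinite depth. With fewer than one, it is bounded. In between it is a power of $\ell$ whose exponent varies continuously. Three recurrent layers per attention layer give about $\ell^{0.845}$. The number four is the sharp constant in Hardy's inequality.

### 1.1 Related Work

Collapse across attention layers was identified by Dong et al. (2021) and connected to initialization by Noci et al. (2022) and Nait Saada et al. (2025). Cowsik et al. (2024) and Giorlandino & Goldt (2025) derive initialization phase diagrams for Transformers by tracking a typical token overlap. Scardala et al. (2027) prove a local clustering threshold for random Transformers at fixed width, and this threshold does not depend on the number of tokens. The transition at $g=1/4$ is of a different kind. The average overlap tends to zero on both sides of it, and what changes is the rate of decay along the sequence.

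For state space models, Arangath Joseph et al. (2025) give skip-strength conditions that limit the rate of collapse. Rank-two limits for dynamics that combine softmax with recurrent memory appear in arXiv:2612.21111. Empirically, Hoang et al. (2025) find much higher output rank in reinitialized state space and hybrid models than in reinitialized Transformers. They also show that trained or specially chosen weights can behave differently. Ben-Artzy & Schwartz (2026) observe in a trained hybrid that attention layers lower the effective rank and Mamba layers restore it. We know of no earlier theorem that determines how the rank of a deep hybrid scales with context length.

Several tools are borrowed. The kernel description follows Daniely et al. (2016) and, for many attention heads, Hron et al. (2020). The Cesàro matrix and its Hardy-type structure are used for a single causal attention matrix by Anonymous (2027) and Li & Yao (2026), and its powers are used for position bias by Chowdhury (2026). Joudaki et al. (2023) prove that normalization and nonlinear activations drive MLP Gram matrices toward isometry. Our monotonicity theorem for recurrent mixers rests on the majorization theorem of Bapat & Sunder (1985).

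### 1.2 Hybrid Stack Model

Let $\mathbf X_t\in\mathbb R^{\ell\times D}$ be the residual stream after $t$ layers. Layer $t$ rescales the rows of $\mathbf X_{t-1}$ to norm $\sqrt D$ and passes them to independent heads. A *projection* is the product of the rescaled stream with a fresh $N(0,\mathbf I/D)$ vector. Each head uses a fixed number of projections. We describe one output coordinate $o_i$ at token $i$. Below, $\mathbf q_i$, $v_i$ and $z_i$ are separate projections, and the gate $\psi\not\equiv0$ is continuous with polynomial growth.

1. **Causal softmax attention.** Here $o_i=\sum_{s\le i}A_{is}v_s$. The matrix $\mathbf A$ is the causal softmax of the normalized scores $\beta\langle\mathbf q_i,\mathbf k_s\rangle/(\|\mathbf q_i\|\|\mathbf k_s\|)$, the keys are projections, and $\beta\ge0$ is fixed.

2. **Recurrent mixer.** Here
$$\mathbf s_i=\mathbf\Phi_i\mathbf s_{i-1}+\mathbf k_iv_i,\qquad \mathbf s_0=0,\qquad o_i=\psi(z_i)\langle\mathbf q_i,\mathbf s_i\rangle. \tag{1}$$
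The pair $(\mathbf\Phi_i,\mathbf k_i)$ is a fixed, almost everywhere continuous function of further projections of token $i$. We require $\|\mathbf\Phi_i\|_{\rm op}\le1$ and polynomial growth of $\mathbf k_i$. Scalar transitions give the SSD matrix $\mathbf L\odot\mathbf Q\mathbf K^\top$ (Dao & Gu, 2024).

3. **Gated MLP.** Here $o_i=\psi(z_i)v_i$.

The outputs form a matrix $\mathbf O\in\mathbb R^{\ell\times n}$, and the number of heads tends to infinity with $D$. In recurrent and MLP layers the rows of $\mathbf O$ are RMS-normalized. For an MLP this is asymptotically a constant rescaling. Finally,
$$\mathbf X_t=\mathbf X_{t-1}+\mathbf O\mathbf W_t,$$
where $\mathbf W_t$ has independent $N(0,\sigma_t/n)$ entries and $0<\sigma_t\le1$. The layer types and the variances $\sigma_t$ repeat periodically, in any order. All weights are independent.

### 1.3 Contribution

- **Recurrent layers are diffusers.** On every input, they cannot decrease the stable rank or the entropy rank of the representations (Theorem 1).
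- **A phase diagram for hybrids.** We find two thresholds and the exact exponent between them (Theorem 2), together with the finite-depth law (Theorem 3). The exponent does not depend on the layer order, the softmax temperature or the recurrent update rule.
- **Forgetting matters in depth.** Without a gate, a number of SSD layers logarithmic in the memory length compensates for one softmax layer. For undecayed linear attention, no finite number does (Theorem 4).

## 2 THEORY OF RANK PROPAGATION

Let $\mathbf C$ be a correlation matrix, and give every projection the law $N(0,\mathbf C)$ across tokens. Put $\mathbf k_{is}=\mathbf\Phi_i\cdots\mathbf\Phi_{s+1}\mathbf k_s$ and define
$$\mathbf F=\mathbb E[\mathbf A\mathbf C\mathbf A^\top],\qquad G_{ij}=\sum_{s\le i,\;s'\le j}\mathbb E\langle\mathbf k_{is},\mathbf k_{js'}\rangle\,C_{ss'},\qquad H_{ij}=\frac{G_{ij}}{\sqrt{G_{ii}G_{jj}}}.$$
For an MLP set $H_{ij}=1$. For standard Gaussians $Z,Z'$ with correlation $\rho$, let
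$$k_\psi(\rho)=\frac{\mathbb E\,\psi(Z)\psi(Z')}{\mathbb E\,\psi(Z)^2},\qquad \kappa=k_\psi(0),\qquad R_{ij}=k_\psi(C_{ij})H_{ij}.$$
A centered gate has $\kappa=0$, SiLU has $\kappa\approx0.12$, and the absence of a gate corresponds to $\kappa=1$.

**Assumption 1 (Bounded memory).** *There are $\gamma<1$ and $c_0>0$ such that $\|\mathbf\Phi_i\|_{\rm op}\le\gamma$, and $G_{ii}\ge c_0$ for every $i$ and $\mathbf C$.*

Lemma 1 verifies the second condition for Mamba-2 and RetNet masks (Dao & Gu, 2024; Sun et al., 2023), diagonal gates (Yang et al., 2024) and gated delta rules (Yang et al., 2025).

**Proposition 1 (Infinite-width recursion).** *Suppose that $G_{ii}>0$ for every $\mathbf C$, and that $\mathbf X_0\mathbf X_0^\top/D$ converges to a correlation matrix $\mathbf K(0)$. For fixed $\ell$ and $t$, $\mathbf X_t\mathbf X_t^\top/D\to\mathbf K(t)$ in probability, where*
$$\mathbf K(t)=\mathbf K(t-1)+\sigma_t\begin{cases}\mathbf F(t-1),&\text{attention},\\ \mathbf C(t-1)\odot\mathbf R(t-1),&\text{otherwise},\end{cases}\qquad C_{ij}(t)=\frac{K_{ij}(t)}{\sqrt{K_{ii}(t)K_{jj}(t)}}. \tag{2}$$
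*Here $\mathbf F(t-1)$ and $\mathbf R(t-1)$ are evaluated at $\mathbf C(t-1)$.*

By causality, the entries of $\mathbf C(t)$ do not depend on $\ell$. We therefore take an infinite input sequence and write $\mathbf C_\ell(t)$ for the leading block. As $D\to\infty$, the stable rank $\|\cdot\|_F^2/\|\cdot\|_{\rm op}^2$ of the normalized stream at depth $T$ converges to
$$r(\ell,T)=\frac{\ell}{\|\mathbf C_\ell(T)\|_{\rm op}}.$$
Its entropy rank $\mathrm{erank}_2$ converges to the exponential of the entropy of the eigenvalues of $\mathbf C_\ell(T)/\ell$.

### 2.1 Rank Monotonicity of Recurrent Layers

**Theorem 1 (Recurrent layers never compress).** *In the setting of Proposition 1, let layer $t$ be a recurrent mixer or a gated MLP. For every input, the eigenvalues of $\mathbf C_\ell(t)$ are majorized by those of $\mathbf C_\ell(t-1)$. In particular, neither the stable rank nor $\mathrm{erank}_2$ decreases.*

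The reason is that (1) is linear in a fresh projection of the current token. The form of the state update plays no role. Hence all loss of rank in a hybrid occurs at its softmax layers.

### 2.2 Hybrid Stacks

Let $\Sigma_A,\Sigma_R,\Sigma_M$ be the sums of $\sigma_t$ over the attention, recurrent and MLP layers of one period. Define
$$h=\frac{\Sigma_A}{\Sigma_R+\Sigma_M},\qquad \mu=\frac{\Sigma_R+(1-\kappa)\Sigma_M}{\Sigma_R+\Sigma_M},\qquad g=\frac h\mu=\frac{\Sigma_A}{\Sigma_R+(1-\kappa)\Sigma_M}.$$
We assume $0<g<\infty$. The lower bounds on rank use the *gate condition*
$$h<1-\kappa. \tag{3}$$
This condition implies $g<1$. It is equivalent to $g<1$ if the gate is centered or if $\Sigma_R=0$.

**Assumption 2 (Input).** *The entries of $\mathbf C(0)$ are nonnegative, and $C_{1j}(0)=0$ for $j>1$.*

With a random embedding table, $C_{ij}(0)$ equals one if tokens $i$ and $j$ are the same symbol and zero otherwise. So Assumption 2 covers every text that begins with a reserved start symbol, however repetitive the rest is.

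#### 2.2.1 Infinite Depth

Write $r_-(\ell)=\liminf_{T\to\infty}r(\ell,T)$ and $r_+(\ell)=\limsup_{T\to\infty}r(\ell,T)$.

**Theorem 2 (Rank phase diagram).** *Under Assumptions 1 and 2, the following hold as $\ell\to\infty$, uniformly over inputs.*

*(i) Linear phase. If $g<1/4$ and (3) holds, then $r_\pm(\ell)=\Theta(\ell)$.*

*(ii) Power-law phase. If $1/4\le g<1$ and (3) holds, then*
$$r_\pm(\ell)=\ell^{\,2(1-\sqrt g)+o(1)}.$$
*The upper bound holds for all $1/4\le g\le1$ without (3).*

*(iii) Collapsed phase. If $g>1$, then $r_\pm(\ell)=\Theta(1)$.*

For centered gates this determines the exponent at every $g$. Taking $\Sigma_R=0$, it does the same for causal Transformers with SwiGLU MLPs. For hybrids with SiLU gates, the only values left out lie between $1-\kappa\approx0.88$ and $1$.

*Remark 1 (Origin of the thresholds).* Let $\bar{\mathbf A}$ be the Cesàro matrix, $\bar A_{is}=\mathbf 1_{\{s\le i\}}/i$. For distant and weakly correlated tokens, (2) resembles
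$$\frac{d\mathbf C}{d\log t}=h\,\bar{\mathbf A}\mathbf C\bar{\mathbf A}^\top-\mu\,\mathbf C.$$
Averaging multiplies the profile $C_{ij}=(ij)^{w-1}$ by about $w^{-2}$, so the stationary profile has $w=\sqrt g$. This profile stops being a bounded operator at $w=1/2$ and stops decaying at $w=1$. The appendix proves that these exponents govern the nonlinear recursion.

#### 2.2.2 Finite Depth

**Theorem 3 (Depth–length law).** *Assume Assumption 1 and (3), and let $\mathbf C(0)=\mathbf I$.*

*(i) If $g<1/4$, there is $c>0$ such that $r(\ell,T)\ge c\ell$ for all $\ell$ and $T$.*

*(ii) If $g>1/4$, then $r(\ell,T)=\ell/\Xi^{1+o(1)}$ as $\min\{\ell,T\}\to\infty$, where*
$$\Xi=\min_{1/2\le w\le\sqrt g}\ell^{2w-1}T^{h/w^2-\mu}=\begin{cases}T^{\mu(4g-1)},&T\le\ell^{1/(8h)},\\[2pt] \ell^{-1}T^{-\mu}\exp\{3(h\log T)^{1/3}(\log\ell)^{2/3}\},&\ell^{1/(8h)}\le T\le\ell^{\sqrt g/\mu},\\[2pt] \ell^{2\sqrt g-1},&T\ge\ell^{\sqrt g/\mu}.\end{cases}$$

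The threshold $1/4$ therefore matters even when the context is far longer than the network is deep. Below it, depth costs at most a constant factor in rank. Above it, depth costs a power of $T$.

### 2.3 Ungated SSD Layers

We now remove the gate and the MLPs. Take $\psi\equiv1$, keys that are projections, and $\mathbf\Phi_i=\gamma\mathbf I$. The mixer is then exactly $\mathbf L\odot\mathbf Q\mathbf K^\top$ with $L_{is}=\gamma^{i-s}\mathbf 1_{\{s\le i\}}$. Each period has $1/g\in\mathbb N$ such layers followed by one softmax layer, and $\sigma_t\equiv1$.

**Theorem 4 (The role of forgetting).** *Let $\mathbf C(0)=\mathbf I$. There are $c,B>0$, depending only on $\beta$, with the following properties.*

*(i) Decaying mask. If $\gamma<1$ and $g\log\frac{2}{1-\gamma}\le c$, then $\inf_{\ell,T}r(\ell,T)/\ell>0$.*

*(ii) Causal linear mask. If $\gamma=1$, then $r(\ell,T)\ge\ell/2$ for all $T$ whenever $2\ell\le e^{c/g}$. However, for every $g$,*
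$$\liminf_{\ell\to\infty}r_-(\ell)\le e^{B/g}.$$

In the Gaussian model of Anonymous (2027, Theorem 7), a single matrix has nearly linear rank under both masks. Composition with softmax separates them.

## 3 CONCLUSION

At initialization, the distinction between compressors and diffusers persists through depth, and their competition has an exact outcome. Recurrent layers can only flatten the token spectrum. Softmax layers build correlations that are passed from early positions to later ones. The ratio $g$ decides whether the stable rank is linear, polynomial or bounded.

These results concern random weights, with the width sent to infinity first. The model omits short convolutions, nonlinear query and value maps, and projections shared between heads, so it does not describe any particular checkpoint. When $g<1$ and (3) fails, Theorem 2 gives only an upper bound on the rank, and Theorem 4 covers only part of that range. The rest of that range, the behavior at $g=1/4$ and $g=1$ beyond the exponent, and the effect of training remain open.

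## PROOF ROADMAP

**Single layers.** Appendix A derives the recursion, proves Theorem 1, and compares softmax attention with Cesàro averaging.

**Non-collapse.** Appendix B shows that late tokens decorrelate. A weighted Hardy inequality then bounds $\|\mathbf C_\ell\|_{\rm op}$ from above.

**Collapse.** Appendix C proves the matching lower bound by passing from one scale of length and depth to the next. It completes the proofs of Theorems 2 and 3.

**Ungated layers.** Appendix D proves Theorem 4.

**Notation.** The positive constants $B$ and $c$ may change from line to line. They never depend on $\ell$, the depth or the input. In a term $B\varepsilon$, the constant does not depend on $\varepsilon$. Matrix norms are operator norms. Put
$$\mathbf P=\bar{\mathbf A}\mathbf C\bar{\mathbf A}^\top,\qquad m_i=P_{ii}=\frac1{i^2}\sum_{s,s'\le i}C_{ss'}.$$
Testing on the constant vector gives $\|\mathbf C_\ell\|\ge\ell m_\ell$.

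Let $U_t$ be the sum of $\sigma_s$ over attention layers $s\le t$. Let $V_t$ be one plus the sum over the other layers $s\le t$. Then $V_t=\bar\sigma t+O(1)$ for some $\bar\sigma>0$, and $U_t/V_t\to h$. For a periodic sequence $(c_r)$ with mean $\bar c$,
$$\sum_{s<r\le t}\frac{c_r}{V_{r-1}}=\frac{\bar c}{\bar\sigma}\log\frac ts+O(1/s). \tag{4}$$

## A SINGLE-LAYER DETAILS

**Lemma 1 (Nondegenerate recurrent layers).** *The quantity $G_{ii}$ is bounded away from zero, uniformly in $i$ and $\mathbf C$, in both of the following cases.*

*(a) $\mathbf\Phi_i$ is diagonal and nonnegative, and $\mathbf k_i=\Delta_i\tilde{\mathbf k}_i$. Here $\Delta_i>0$, and $\tilde{\mathbf k}$ consists of projections independent of $(\mathbf\Phi,\Delta)$.*

*(b) $\mathbf\Phi_i=(\mathbf I-b_i\hat{\mathbf k}_i\hat{\mathbf k}_i^\top)\operatorname{diag}(\boldsymbol\alpha_i)$ and $\mathbf k_i=b_i\hat{\mathbf k}_i$. Here $\|\hat{\mathbf k}_i\|=1$, $0<b_i\le1$, $\|\boldsymbol\alpha_i\|_\infty\le\gamma<1$, and $\|\boldsymbol\alpha_i\|_\infty<(1-\gamma)b_i$ with positive probability.*

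*Proof.* In case (a), $\mathbb E\langle\mathbf k_{is},\mathbf k_{is'}\rangle$ is a nonnegative multiple of $C_{ss'}$. All terms of $G_{ii}$ are thus nonnegative, and $G_{ii}\ge\mathbb E\|\mathbf k_i\|^2$.

In case (b), write $C_{ss'}=\langle\mathbf x_s,\mathbf x_{s'}\rangle$ and $\mathbf S_i=\sum_{s\le i}\mathbf k_{is}\mathbf x_s^\top$. Then $G_{ii}=\mathbb E\|\mathbf S_i\|_F^2$ and $\mathbf S_i=\mathbf k_i\mathbf x_i^\top+\mathbf\Phi_i\mathbf S_{i-1}$. Since $\|\mathbf S_{i-1}\|_F\le(1-\gamma)^{-1}$,
$$G_{ii}\ge\mathbb E\big(b_i-\|\boldsymbol\alpha_i\|_\infty/(1-\gamma)\big)_+^2>0.$$
Both lower bounds involve only one token, whose projections are standard Gaussian. □

*Proof of Proposition 1.* We induct on $t$. Given $\mathbf X_{t-1}$, the heads are independent and identically distributed. Each projection has law $N(0,\mathbf C^D)$, where $\mathbf C^D$ is the empirical correlation matrix, and $\mathbf C^D\to\mathbf C(t-1)$ in probability.

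The outputs have moments of every order, bounded uniformly in $\mathbf C^D$. Representing each projection as $(\mathbf C^D)^{1/2}\boldsymbol\xi$ with $\boldsymbol\xi$ standard Gaussian shows that their second moments are continuous in $\mathbf C^D$. By Chebyshev's inequality, $\mathbf O\mathbf O^\top/n$ converges, before normalization, to $(\mathbb E\,o_io_j)$ evaluated at $\mathbf C(t-1)$.

For attention this matrix is $\mathbf F$. For (1), the independence of $z$, $\mathbf q$, $v$ and the transitions gives
$$\mathbb E\,o_io_j=\mathbb E[\psi(Z)^2]\;k_\psi(C_{ij})\,C_{ij}\,G_{ij}.$$
Normalization turns this into $C_{ij}R_{ij}$. The MLP calculation is the same with $G_{ij}=1$. Finally, the columns of $\mathbf W_t$ are independent centered Gaussians, so
$$\mathbf X_t\mathbf X_t^\top/D=\mathbf X_{t-1}\mathbf X_{t-1}^\top/D+\sigma_t\mathbf O\mathbf O^\top/n+o_{\mathbb P}(1).\qquad\square$$

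*Proof of Theorem 1.* At a recurrent or MLP layer, (2) reads
$$K_{ij}(t)=K_{ij}(t-1)N_{ij},\qquad N_{ij}=1+\frac{\sigma_tR_{ij}(t-1)}{\sqrt{K_{ii}(t-1)K_{jj}(t-1)}}. \tag{5}$$
The matrix $\mathbf R$ is a Hadamard product of two correlation matrices, so $\mathbf N$ is positive semidefinite. Hence $\mathbf C(t)=\mathbf C(t-1)\odot\hat{\mathbf N}$, where $\hat N_{ij}=N_{ij}/\sqrt{N_{ii}N_{jj}}$ is a correlation matrix.

Bapat & Sunder (1985) prove that the eigenvalues of the Hadamard product of a symmetric matrix with a correlation matrix are majorized by those of the symmetric matrix. Therefore the largest eigenvalue cannot increase and the entropy cannot decrease. □

**Lemma 2 (Positivity and slow decay).** *Under Assumption 2, $\mathbf K(t)$ has nonnegative entries and is nondecreasing in the positive semidefinite order. Moreover $V_t\le K_{ii}(t)\le1+t$, and*
$$C_{ij}(t')\ge(t/t')^B\,C_{ij}(t)\qquad(t'\ge t\ge B). \tag{6}$$

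*Proof.* Each increment in (2) is positive semidefinite with diagonal at most $\sigma_t$, and the diagonal equals $\sigma_t$ outside attention layers. Attention increments have nonnegative entries whenever $\mathbf C$ does. In (5), $N_{ij}\ge1-1/V_{t-1}\ge0$. Thus every layer satisfies
$$C_{ij}(t)\ge\frac{1-1/V_{t-1}}{1+1/V_{t-1}}\,C_{ij}(t-1).$$
Multiplying these inequalities gives (6). □

**Lemma 3 (Layer estimates).** *Let $\mathbf C$ have nonnegative entries.*

*(a) For $0\le\rho\le1$, we have $\kappa\le k_\psi(\rho)\le\kappa+(1-\kappa)\rho$. Under Assumption 1, a recurrent layer satisfies*
$$|H_{ij}|\le B\sum_{s\le i,\;s'\le j}\gamma^{i-s}\gamma^{j-s'}C_{ss'}.$$

*(b) We have $e^{-2\beta}\le iA_{is}\le e^{2\beta}$ for $s\le i$. Also $e^{-4\beta}P_{ij}\le F_{ij}\le e^{4\beta}P_{ij}$ and $F_{ii}\le1$.*

*(c) We have*
$$-B(\sqrt{m_i}+\sqrt{m_j})\le F_{ij}/P_{ij}-1\le B(C_{ij}+\sqrt{m_i}+\sqrt{m_j}).$$

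*Proof.* By the Hermite expansion, $k_\psi$ is a power series whose coefficients are nonnegative and sum to one. This gives the first part of (a). The second follows from $\|\mathbf k_{is}\|\le\gamma^{i-s}\|\mathbf k_s\|$ and $G_{ii}\ge c_0$. Part (b) holds because the scores lie in $[-\beta,\beta]$ and $\mathbf A$ is row-stochastic.

For (c), let $\phi(\mathbf q,\mathbf k)$ be the exponential of the score divided by its mean. It is bounded above and away from zero. By rotation invariance, its mean over either argument alone is one. We have
$$iA_{is}=\phi(\mathbf q_i,\mathbf k_s)/Z_i,\qquad Z_i=\frac1i\sum_{s\le i}\phi(\mathbf q_i,\mathbf k_s).$$
Given $\mathbf q_i$, the Hermite expansion bounds the covariance of the terms $s$ and $s'$ by $BC_{ss'}$. Hence $\mathbb E(Z_i-1)^2\le Bm_i$, and
$$\big|ij\,\mathbb E[A_{is}A_{js'}]-\mathbb E[\phi(\mathbf q_i,\mathbf k_s)\phi(\mathbf q_j,\mathbf k_{s'})]\big|\le B(\sqrt{m_i}+\sqrt{m_j}).$$
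The second expectation equals $\sum_{n,n'}a_{nn'}C_{ij}^nC_{ss'}^{n'}$, where $a_{nn'}\ge0$ is the squared norm of the Hermite component of $\phi$ of bidegree $(n,n')$. Here $a_{00}=1$, and $a_{0n'}=0$ for $n'\ge1$. The expectation therefore lies in $[1,1+BC_{ij}]$. Multiply by $C_{ss'}/(ij)\ge0$ and sum over $s\le i$ and $s'\le j$. □

## B NON-COLLAPSE BOUNDS

**Roadmap.** We separate repeated tokens, bound each correlation by the attention variances at its two positions, and show that these variances vanish along the sequence. The recursion is then nearly linear outside a set of entries with bounded operator norm.

**Definition 1 (Decorrelation).** A stack *decorrelates eventually* if $\max_{i<j}\limsup_tC_{ij}(t)\to0$ as $j\to\infty$, uniformly over inputs satisfying Assumption 2. It *decorrelates uniformly* if $\max_{i<j}\sup_tC_{ij}(t)\to0$ as $j\to\infty$ for $\mathbf C(0)=\mathbf I$.

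**Lemma 4 (Separation).** *Under Assumption 2, $C_{ij}(t)<1$ for all $i<j$ from the first attention layer onward.*

*Proof.* Let $u$ be that layer. Suppose that the $\{i,j\}$ block of $\mathbf K(t)$ has a null vector for some $t\ge u$. By positive semidefiniteness, it is also a null vector of the corresponding blocks of $\mathbf C(0)$, $\mathbf K(u-1)$ and $\mathbf F(u-1)$.

The first block forces the vector to be a multiple of $(1,-1)$. The second then gives $C_{ij}(u-1)=1$, so $\mathbf q_i=\mathbf q_j$ in layer $u$. Row $j$ has a strictly larger softmax denominator than row $i$, and thus $A_{i1}>A_{j1}$.

Now $\mathbf K(u-1)\succeq\mathbf C(0)\succeq\mathbf e_1\mathbf e_1^\top$. The quadratic form of the third block at $(1,-1)$ is therefore at least $\mathbb E(A_{i1}-A_{j1})^2/K_{11}(u-1)>0$, a contradiction. □

**Proposition 2 (The gate condition gives decorrelation).** *Under Assumption 1 and (3), the stack decorrelates both eventually and uniformly.*

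*Proof.* Choose $\theta<1$ and $t_0$ such that $U_t\le\theta(1-\kappa)V_t$ for $t\ge t_0$. Take $t_0$ larger than two periods.

*A two-token inequality.* Fix $i<j$ and put $f(\rho)=\rho(\kappa+(1-\kappa)\rho)$. Let $\mathbf E(t)$ be the sum of the attention increments up to layer $t$, so that $K_{ii}=V_t+E_{ii}$. Define
$$n_t=\frac1{V_t}\Big[C_{ij}(0)+\sum_{\substack{s\le t\\ \text{not attention}}}\sigma_sf(C_{ij}(s-1))\Big]\in[0,1],\qquad e_t=\frac{\sqrt{E_{ii}(t)E_{jj}(t)}}{V_t}.$$
Lemma 3(a) and Cauchy–Schwarz give $K_{ij}\le V_t(n_t+e_t)$ and $\sqrt{K_{ii}K_{jj}}\ge V_t(1+e_t)$. Hence
$$C_{ij}(t)\le\frac{n_t+e_t}{1+e_t}. \tag{7}$$
The right side is nondecreasing in both $n_t$ and $e_t$. Direct calculation gives
$$\frac{f(\rho)+e}{1+e}-\rho=\frac{(1-\rho)\,\big(e-(1-\kappa)\rho\big)}{1+e}. \tag{8}$$
Also, $n_{t+1}$ is a convex combination of $n_t$ and $f(C_{ij}(t))$. By induction, for every $\rho\in[0,1]$,
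$$n_{t_0}\le f(\rho)\ \text{ and }\ \sup_{t\ge t_0}e_t\le(1-\kappa)\rho\quad\Longrightarrow\quad\sup_{t\ge t_0}C_{ij}(t)\le\rho. \tag{9}$$

*A bound on attention variances.* The entry $F_{jj}$ is an average of entries $C_{ss'}$ with weights at most $B/j^2$. Removing the diagonal and the first $n\ge1$ rows and columns gives
$$F_{jj}(t)\le\frac{Bn}j+\max_{n<s<s'\le j}C_{ss'}(t). \tag{10}$$

*Eventual decorrelation.* Let $p_j\le1$ be the supremum over inputs of $\limsup_tF_{jj}(t)$. Lemma 4 gives $n_{t_0}<1$. Since $e_t\le\theta(1-\kappa)$ for $t\ge t_0$, (9) applies with some $\rho<1$. Thus $\bar\rho=\limsup_tC_{ij}(t)<1$.

We have $\limsup_tn_t\le f(\bar\rho)$ and $\limsup_te_t\le\theta(1-\kappa)\sqrt{p_ip_j}$. Inserting these bounds in (7), and using (8) with $\bar\rho<1$, yields
$$\limsup_tC_{ij}(t)\le\theta\sqrt{p_ip_j}.$$
By (10), $\limsup_jp_j\le\theta\limsup_jp_j$. Hence $p_j\to0$, which proves the claim.

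*Uniform decorrelation.* Let $\mathbf C(0)=\mathbf I$ and $\varepsilon_j=\max_{t\le t_0}\max_{i<j}C_{ij}(t)$. Then $\varepsilon_j\to0$, by induction over the first $t_0$ layers. Indeed, if $\max_{i<j}C_{ij}\to0$ before a layer, then $m_j\to0$. The increment of $K_{ij}$ in that layer is at most $C_{ij}$ or $\sqrt{F_{jj}}\le B\sqrt{m_j}$.

Now put $p_j=\sup_tF_{jj}(t)$. Since $n_{t_0}\le f(\varepsilon_j)$, (9) gives
$$\sup_tC_{ij}(t)\le\max\{\varepsilon_j,\ \theta\sqrt{p_ip_j}\}.$$
As before, (10) forces $p_j\to0$. □

**Proposition 3 (Upper bound on the top eigenvalue).** *Assume Assumption 1, and fix $w\in[1/2,1]$ and $\eta>0$.*

*(a) If the stack decorrelates eventually and $w>\sqrt g$, then $\limsup_T\|\mathbf C_\ell(T)\|\le B\ell^{2w-1}$ under Assumption 2.*

*(b) If it decorrelates uniformly and $\mathbf C(0)=\mathbf I$, then $\|\mathbf C_\ell(T)\|\le B\ell^{2w-1}T^{(h/w^2-\mu+\eta)_+}$ for all $\ell,T\ge1$.*

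*Proof.* Fix a small $\varepsilon>0$. For an integer $I\ge1/\varepsilon$, call a pair $(i,j)$ *far* if $I<i,j\le\ell$ and $|i-j|>I$.

*Linearization.* Given $\delta>0$, decorrelation provides $I_0$, independent of $\ell$, such that $C_{ij}(t)\le\delta$ whenever $i<j$, $I_0<j\le\ell$ and $t\ge t_*$. In case (b), $t_*=0$. In case (a), $t_*$ may depend on $\ell$ and on the input.

If $I\ge2I_0$, far pairs then satisfy
$$C_{ij}\le\delta,\qquad m_i,m_j\le\delta+1/I+(I_0/I)^2.$$
In recurrent layers they also satisfy $|H_{ij}|\le B(\delta+\gamma^{I/2})$. To see this, split the sum in Lemma 3(a) according to whether both lags are at most $I/2$.

Choose $\delta$ small and then $I$ large. By Lemma 3, for far pairs and $t>t_*$,
$$K_{ij}(t)-K_{ij}(t-1)\le\sigma_t\begin{cases}(1+\varepsilon)P_{ij}(t-1),&\text{attention},\\ \varepsilon\,C_{ij}(t-1),&\text{recurrent},\\ (\kappa+\varepsilon)\,C_{ij}(t-1),&\text{MLP}.\end{cases} \tag{11}$$

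*Weighted Hardy inequality.* Let $\mathbf W=\operatorname{diag}(i^{1/2-w})_{i\le\ell}$. Let $\mathbf J$ be $\mathbf W\bar{\mathbf A}\mathbf W^{-1}$ with its first $I$ rows set to zero. Its nonzero entries are $J_{is}=i^{-w-1/2}s^{w-1/2}$. Comparison with integrals gives
$$\sum_sJ_{is}s^{-1/2}\le\frac{i^{-1/2}}w,\qquad\sum_iJ_{is}i^{-1/2}\le\Big(\frac1w+\frac1I\Big)s^{-1/2}.$$
By Schur's test, $\|\mathbf J\|^2\le w^{-2}+2\varepsilon$.

*A scalar recursion.* Put $Q_t=\|\mathbf W\mathbf C_\ell(t)\mathbf W\|$ and $Y_t=\|\mathbf W\mathbf K^{\rm far}(t)\mathbf W\|$, where $\mathbf K^{\rm far}$ keeps only the far entries. We use that the operator norm is monotone on matrices with nonnegative entries.

The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. The leading $I\times I$ block of $\mathbf W\mathbf C_\ell\mathbf W$ has norm at most $I$. In the other block, the band $|i-j|\le I$ has norm at most $2I+1$. Since $C_{ij}\le K_{ij}/V_t$,
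$$Q_t\le3I+1+Y_t/V_t.$$
On far pairs, $\mathbf W\mathbf P\mathbf W$ agrees with $\mathbf J(\mathbf W\mathbf C_\ell\mathbf W)\mathbf J^\top$. So (11) gives $Y_t\le Y_{t-1}+c_tQ_{t-1}$, where $c_t/\sigma_t$ equals $w^{-2}+B\varepsilon$, $\varepsilon$ and $\kappa+\varepsilon$ in the three cases. Therefore
$$Y_t\le(1+c_t/V_{t-1})\,Y_{t-1}+BI,\qquad \bar c/\bar\sigma=1+h/w^2-\mu+O(\varepsilon).$$
Put $\zeta=1+h/w^2-\mu+\eta$. Decreasing $\eta$ if necessary, we may assume that $\zeta\ne1$, and that $\zeta<1$ in case (a). Fix $\varepsilon$ so that $\bar c/\bar\sigma\le\zeta$. Then (4) gives
$$Y_T\le BT^\zeta\Big(Y_{t_*}+\sum_{s\le T}s^{-\zeta}\Big),\qquad\text{so}\qquad Q_T\le BT^{(\zeta-1)_+}+BY_{t_*}T^{\zeta-1}.$$
The last term tends to zero in case (a) and equals zero in case (b). Finally, $\|\mathbf C_\ell(T)\|\le\|\mathbf W^{-1}\|^2Q_T=\ell^{2w-1}Q_T$. □

## C COLLAPSE BOUNDS

**Roadmap.** We do not assume decorrelation here. On a block of positions and layers, either the mean correlation is already large or the recursion is nearly linear. In the second case we count chains of attention steps. Iterating over blocks gives the exponent.

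**Lemma 5 (Growth across one scale).** *Assume Assumptions 1 and 2, and fix $w,\eta>0$. There are $\delta\in(0,1)$ and integers $\Lambda\ge2$ and $2\le\Gamma\le\Lambda^{w^3/h}$ such that, for all $\ell,t\ge B$,*
$$m_{\Lambda\ell}(\Gamma t)\ge\min\big\{\delta,\ \Lambda^{3w-2-w^3/g-\eta}\,m_\ell(t)\big\}.$$

*Proof.* The parameters are chosen in the following order: a small $\varepsilon$ with $1/\varepsilon\in\mathbb N$, a large $\Lambda$, a small $\delta'$, and large lower bounds on $\ell$ and $t$. Constants $B$ inside this proof depend on none of them. Set
$$\Gamma=\lfloor\Lambda^{w^3/h}\rfloor,\qquad n=\lceil w\log\Lambda\rceil,\qquad t_1=t/\varepsilon,\qquad\mathcal J=\{\ell+1,\dots,\Lambda\ell\}.$$
If $m_{\Lambda\ell}(s)>\delta'$ for some $s\in[t,\Gamma t]$, then (6) proves the claim with $\delta=\delta'\Gamma^{-B}$. We may therefore assume that $m_{\Lambda\ell}\le\delta'$ throughout $[t,\Gamma t]$.

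*Linearization.* On this interval, $m_i\le\Lambda^2\delta'$ for $i\in\mathcal J$. By Lemma 3, $F_{ii}\le\varepsilon$ and $F_{ij}\ge(1-\varepsilon)P_{ij}$ for $i,j\in\mathcal J$. Consequently
$$V_s\le K_{ii}(s)\le V_s+t+\varepsilon s\le(1+B\varepsilon)V_s\qquad(t_1\le s\le\Gamma t).$$

Call $(i,j)\in\mathcal J^2$ *good* if the sum of $|H_{ij}(r-1)|/r$ over recurrent layers $r\in(t,\Gamma t]$ is at most $\varepsilon$. Lemma 3(a) gives $\sum_{i,j\le\Lambda\ell}|H_{ij}|\le B\Lambda^2\ell^2\delta'$ at each such layer. By Markov's inequality, the number of bad pairs is at most
$$B\varepsilon^{-1}\Lambda^2(\log\Gamma)\,\delta'\ell^2. \tag{12}$$

Consider a good pair and $t_1\le s\le s'\le\Gamma t$. In (5), MLP layers have $R_{ij}\ge\kappa$ and recurrent layers have $R_{ij}\ge-|H_{ij}|$. By (4), the product of the factors $N_{ij}$ over the layers in $(s,s']$ is at least $(1-B\varepsilon)(s'/s)^{1-\mu-B\varepsilon}$. Apply this to each attention increment and divide by $\sqrt{K_{ii}(s')K_{jj}(s')}$ to obtain
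$$C_{ij}(s')\ge(1-B\varepsilon)\sum_{\substack{t_1<s\le s'\\ \text{attention}}}\frac{\sigma_s}{\bar\sigma s}\Big(\frac s{s'}\Big)^{\mu+B\varepsilon}P_{ij}(s-1). \tag{13}$$

*Counting chains.* Start from the sum of $C_{ij}(\Gamma t)$ over good pairs and apply (13) a total of $n$ times. Between applications, expand $P_{ij}$ and keep only good pairs. This produces attention layers $s_1<\dots<s_n$ and good pairs $(i_k,j_k)$ with $i_1\le\dots\le i_n$ and $j_1\le\dots\le j_n$.

Keep only the terms with $s_1\le2t_1<s_2$. For these, (6) bounds the innermost factor:
$$P_{i_1j_1}(s_1-1)\ge(\varepsilon/2)^B\,\frac{\ell^2m_\ell(t)}{i_1j_1}.$$
The factors $(s/s')^{\mu+B\varepsilon}$ have product at least $\Gamma^{-\mu-B\varepsilon}$. Hence
$$\Lambda^2m_{\Lambda\ell}(\Gamma t)\ge(\varepsilon/2)^B(1-B\varepsilon)^n\,\Gamma^{-\mu-B\varepsilon}\,m_\ell(t)\Big[\sum_{(s_k)}\prod_k\frac{\sigma_{s_k}}{\bar\sigma s_k}\Big]\Big[\sum_{(i_k,j_k)}\prod_k\frac1{i_kj_k}\Big].$$

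As $t\to\infty$, the first bracket converges to
$$h\log2\cdot\frac{(h\log(\varepsilon\Gamma/2))^{n-1}}{(n-1)!}.$$
Without the restriction to good pairs, the second bracket converges to $(\log\Lambda)^{2n}/(n!)^2$ as $\ell\to\infty$. Chains through a bad pair contribute at most $n(\log\Lambda)^{2n-2}\ell^{-2}$ times (12), which is as small as we wish once $\delta'$ is small. So each bracket is at least half of the stated limit.

As $\Lambda\to\infty$ with $\varepsilon$ fixed, $h\log(\varepsilon\Gamma/2)\sim w^3\log\Lambda$. By Stirling's formula, the product of the two limits is
$$\Lambda^{o(1)}\,\frac{(w\log\Lambda)^{3n}}{(n!)^3}=\Lambda^{3w+o(1)}.$$
Also $\Gamma^{-\mu}\ge\Lambda^{-w^3/g}$. Thus $m_{\Lambda\ell}(\Gamma t)\ge\Lambda^{3w-2-w^3/g-B\varepsilon-o(1)}m_\ell(t)$. Taking $\varepsilon$ small and then $\Lambda$ large finishes the proof. □

**Proposition 4 (Lower bound on the top eigenvalue).** *Assume Assumptions 1 and 2, and fix $w,\eta>0$. For all $\ell,T\ge1$,*
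$$\|\mathbf C_\ell(T)\|\ge c\min\big\{\ell,\ N^{3w-1-w^3/g-\eta}\big\},\qquad N=\min\{\ell,\ T^{h/w^3}\}.$$

*Proof.* Let $B_0$ be a large constant. If $N\le B_0$, the claim follows from $\|\mathbf C_\ell\|\ge1$. Otherwise choose the largest $k\ge0$ with $\Lambda^k\le N/B_0$, and put $\ell'=\lfloor\ell/\Lambda^k\rfloor$ and $t'=\lfloor T/\Gamma^k\rfloor$. Both are large enough for Lemma 5.

Write $\lambda=\Lambda^{3w-2-w^3/g-\eta}$. Since $1/\ell'\le m_{\ell'}(t')\le1$, applying the lemma $k$ times gives
$$m_{\Lambda^k\ell'}(\Gamma^kt')\ge\delta\min\{1,\lambda^k/\ell'\}.$$
We have $\ell/2\le\Lambda^k\ell'\le\ell$ and $T/2\le\Gamma^kt'\le T$. By nonnegativity and (6), the same bound holds for $m_\ell(T)$ up to a constant factor. Therefore
$$\|\mathbf C_\ell(T)\|\ge\ell m_\ell(T)\ge c\min\{\ell,(\lambda\Lambda)^k\}.$$
It remains to note that $\Lambda^k$ is within a constant factor of $N$. □

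*Proof of Theorem 2.* Apply Proposition 4 with $w=\sqrt g$. For $T\ge\ell^{\sqrt g/\mu}$ we have $N=\ell$, and so
$$r(\ell,T)\le B\max\{1,\ \ell^{2-2\sqrt g+\eta}\}.$$
This proves (iii) and the upper bound in (ii).

Under (3), Propositions 2 and 3(a) give $r_-(\ell)\ge c\ell^{2-2w}$ for every $w\in[1/2,1]$ with $w>\sqrt g$. Take $w=1/2$ for (i), and let $w\downarrow\sqrt g$ for (ii). □

*Proof of Theorem 3.* Part (i) follows from Propositions 2 and 3(b) with $w=1/2$ and $\eta<\mu-4h$.

For (ii), differentiation shows that the minimizer defining $\Xi$ is the point of $[1/2,\sqrt g]$ nearest to $(h\log T/\log\ell)^{1/3}$. This gives the three formulas. The exponents $2w-1$ and $h/w^2-\mu$ are nonnegative on this interval and never vanish together. Hence $\log\Xi\asymp\min\{\log\ell,\log T\}$.

It suffices to treat sequences along which $\log T/\log\ell\to\tau\in[0,\infty]$. Let $w$ be the point of $[1/2,\sqrt g]$ nearest to $(h\tau)^{1/3}$. Proposition 3(b) gives $\|\mathbf C_\ell(T)\|\le\Xi^{1+o(1)}$. Here we use this $w$ and let $\eta\downarrow0$ if $\tau<\infty$, and we use values decreasing to $\sqrt g$ if $\tau=\infty$.

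For the reverse inequality, apply Proposition 4 with the same $w$.

- If $\tau\le1/(8h)$, then $w=1/2$ and $N=T^{8h+o(1)}$. The exponent of $T$ is $8h\big(\tfrac12-\tfrac1{8g}\big)=\mu(4g-1)$.
- If $1/(8h)<\tau<\sqrt g/\mu$, then $w^3=h\tau$ and $N=\ell^{1+o(1)}$. The exponent of $\ell$ is $3w-1-\mu\tau$.
- If $\tau\ge\sqrt g/\mu$, then $w=\sqrt g$ and $N=\ell^{1+o(1)}$. The exponent of $\ell$ is $2\sqrt g-1$.

In each case, letting $\eta\downarrow0$ gives $\|\mathbf C_\ell(T)\|\ge\Xi^{1-o(1)}$. □

## D UNGATED SSD DETAILS

**Roadmap.** For non-collapse we construct an explicit barrier for all off-diagonal entries. Its row sums contain a logarithm of the memory length. For infinite memory, a logarithm of the same origin forces correlations to grow from one scale to the next.

Constants in this appendix depend only on $\beta$. Let $\mathbf u_i$ be row $i$ of $\mathbf L$. Dropping the key dimension, which cancels in $\mathbf R$, we have
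$$G_{ij}=\mathbf u_i^\top(\mathbf C\odot\mathbf C)\mathbf u_j,\qquad R_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}}\ge0.$$

*Proof of Theorem 4: non-collapse.* Put $n=(1-\gamma)^{-1}\in[1,\infty]$, $N=\min\{n,\ell\}$ and $M=2e^{4\beta}$. For $i<j$ define
$$d_{ij}=\frac{\min\{j-i,n\}}{\min\{j,n\}},\qquad\hat C_{ij}=\frac{15gM}{d_{ij}\sqrt{ij}}.$$
We have $d_{ij}\ge1/2$ unless $i>j/2$ and $j-i<n$. In that case $d_{ij}\ge(j-i)/j$. Hence
$$\hat C_{ij}\le30gM\Big(\frac1{\sqrt{ij}}+\frac{\mathbf 1_{\{j-i<n\}}}{j-i}\Big). \tag{14}$$

Assume $g\log(2N)\le c$ with $c$ small. We show by induction on $t$ that $C_{ij}(t)\le\hat C_{ij}$ for all $i<j\le\ell$. This holds at $t=0$. At any depth where it holds, (14) has two consequences.

First, $m_j\le(1+Bg\log(2N))/j\le2/j$. Thus $F_{jj}\le M/j$, and $F_{ij}\le M/\sqrt{ij}$.

Second, the off-diagonal entries of $\mathbf C\odot\mathbf C$ are at most $Bg^2((ij)^{-1}+(j-i)^{-2})$. Hence $\|\mathbf C\odot\mathbf C-\mathbf I\|\le Bg^2\le1/2$.

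Now $0.4\min\{r,n\}\le\|\mathbf u_r\|^2\le\min\{r,n\}$. The squared sine of the Euclidean angle between $\mathbf u_i$ and $\mathbf u_j$ equals $\|\mathbf u_{j-i}\|^2/\|\mathbf u_j\|^2\ge0.4\,d_{ij}$. A squared sine is $\min_x\|\mathbf u_j-x\mathbf u_i\|^2/\|\mathbf u_j\|^2$, so passing to the inner product $\mathbf C\odot\mathbf C$ reduces it by a factor of at most three. Therefore
$$1-R_{ij}\ge\tfrac12(1-R_{ij}^2)\ge d_{ij}/15.$$
If the barrier holds at all depths before $t$, then $U_t\le gV_t$ gives
$$C_{ij}(t)\le\frac{K_{ij}(t)}{V_t}\le\frac{gM}{\sqrt{ij}}+\Big(1-\frac{d_{ij}}{15}\Big)\hat C_{ij}=\hat C_{ij}.$$
This completes the induction.

For $\gamma<1$, the hypothesis of (i) makes the barrier valid for every $\ell$. Since $\hat C_{ij}\le15gMn/\sqrt j$, the stack decorrelates uniformly. A small $c$ also ensures $g<1/4$, so Proposition 3(b) with $w=1/2$ proves (i).

For $\gamma=1$ and $g\log(2\ell)\le c$, (14) gives $\|\mathbf C_\ell(T)\|\le1+Bg\log(2\ell)\le2$. This is the first claim in (ii). □

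*Proof of Theorem 4: collapse.* Let $\gamma=1$ and $\delta=e^{-B_1/g}$, with $B_1$ a large constant. Suppose for contradiction that $r_-(\ell)\ge1/\delta$ for all large $\ell$. For all large $i$ we then have $\limsup_tm_i(t)\le\delta$, and hence $\limsup_tK_{ii}(t)/V_t\le1+B\delta$.

*Averaging over depth.* For a bounded sequence $y$, let $\langle y\rangle$ be the limit of $(\log T)^{-1}\sum_{t\le T}y(t)/t$ along a fixed free ultrafilter. We omit the first period from the sum. This is a positive normalized linear functional, so Jensen's inequality applies. It also follows that the geometric mean $\exp\langle\log y\rangle$ is superadditive.

Every attention layer adds at least $e^{-4\beta}/(ij)$ to $K_{ij}$, and no layer decreases it. So for fixed $i,j$ we have $K_{ij}(t)\asymp t$, and $C_{ij}(t)$ is bounded away from zero after the first period. Define
$$a_n=\exp\langle\log m_n\rangle,\qquad b_n=\exp\langle\log(G_{nn}/n^2)\rangle,\qquad\Psi_n=\tfrac12\langle\log G_{nn}\rangle.$$
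Here $G_{nn}=\sum_{s,s'\le n}C_{ss'}^2$. Thus $0<a_n,b_n\le1$, the sequence $\Psi_n$ is nondecreasing, and
$$a_{2n}\ge a_n/4,\qquad b_{2n}\ge b_n/4.$$
We show that for all large $n$, either $b_{2n}\ge8b_n$ or $a_{2n}\ge8a_n$. The product $a_nb_n$ then at least doubles whenever $n$ doubles, which contradicts $a_nb_n\le1$.

*A balance inequality.* Fix $n<i<j\le2n$. Since $G_{ij}\ge G_{ii}$, we have $R_{ij}\ge\sqrt{G_{ii}/G_{jj}}$. Lemma 3(b) gives $F_{ij}\ge cm_n$.

Up to an error $O(t^{-2})$, whose constant may depend on the fixed $i$, $j$ and $g$, the increment of $\log K_{ij}$ is $R_{ij}/\sqrt{K_{ii}K_{jj}}$ at an SSD layer. At an attention layer it is $F_{ij}/(C_{ij}\sqrt{K_{ii}K_{jj}})$. These increments sum to $\log T+O(1)$.

The entries of $\mathbf C(t)$ change by $O(1/t)$ per layer. Averages over one residue class of layers therefore agree with the full average. Dividing the sum by $\log T$ yields
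$$\Big\langle\sqrt{G_{ii}/G_{jj}}\Big\rangle+cg\,\langle m_n/C_{ij}\rangle\le1+B\delta.$$
Using $1-x\le-\log x$ and Jensen's inequality, we obtain
$$\exp\langle\log C_{ij}\rangle\ge\frac{cg\,a_n}{B\delta+\Psi_j-\Psi_i}. \tag{15}$$

*Summing over lags.* Suppose $b_{2n}<8b_n$. Then $\Psi_{2n}-\Psi_n\le\frac52\log2<2$. For a lag $r\le n/2$ there are at least $n/2$ pairs $n<i<j\le2n$ with $j-i=r$. Their differences $\Psi_j-\Psi_i$ sum to at most $2r$.

Superadditivity of the geometric mean, (15) and the convexity of $x\mapsto1/x$ give, for large $n$,
$$a_{2n}\ge\frac1{4n^2}\sum_{r\le n/2}\frac n2\cdot\frac{cg\,a_n}{B\delta+4r/n}\ge c'g\log(1/\delta)\,a_n=c'B_1a_n.$$
Here $c'>0$ depends only on $\beta$. For $B_1$ large this is at least $8a_n$, as required. □
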